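# The Statistical Price of Distributional Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Rowland et al. (2024) showed that, with a generative model, return distributions and value functions have the same minimax sample complexity up to logarithmic factors. We determine how far this equivalence can be strengthened. On individual environments it fails. With $S$ states and effective horizon $H$, we construct Markov reward processes on which every estimator of the return distribution needs order $H\min\{H,\sqrt S\}$ times as many samples as the standard estimator of the value function. Up to logarithmic factors, no larger gap is possible. In the worst case, however, the equivalence is exact: at high accuracy and confidence, the ratio of the two minimax sample complexities tends to one. Their common leading constant is explicit, tends to $27/128$ as $H$ grows, and is attained by the direct categorical fixed-point algorithm.

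## 1 Introduction

A distributional reinforcement learning (RL) agent predicts the law of its return, where a classical agent predicts the mean (Bellemare et al., 2017, 2023). The law supports risk-sensitive decisions that the mean does not, so it is natural to ask how much extra data it costs.

Rowland et al. (2024) answered this question for a generative model. Their direct categorical fixed-point algorithm (DCFP) estimates return distributions to Wasserstein accuracy $\varepsilon$ from $\widetilde O(H^3/\varepsilon^2)$ samples per state. This matches the lower bound for value functions (Azar et al., 2013) up to logarithmic factors. The comparison is between two worst cases, and it ignores constants and logarithms. We study whether either qualification can be removed.

The first cannot. We construct environments whose value functions are learnt from $\widetilde O(H/\varepsilon^2)$ samples per state at small $\varepsilon$, while their return distributions require the full $\Omega(H^3/\varepsilon^2)$. More generally, for every level of difficulty of value estimation, we find the greatest possible difficulty of distribution estimation, up to logarithmic factors (Theorem 4.1).

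The second qualification can be removed. Although the distribution can be harder than the value by a factor of order $H^2$, *the hardest return distribution needs, to first order, exactly as many samples as the hardest value function* (Theorem 5.1). DCFP attains this number, so no algorithm improves on it by even a constant factor in the worst case. The proof rests on a sharp bound for the asymptotic variance of an arbitrary Lipschitz statistic of the return (Theorem 5.4).

## 2 Background

We work with a Markov reward process (MRP) on a set $\mathcal X$ of $S$ states. It has an unknown transition matrix $P$, a known reward function $r:\mathcal X\to[0,1]$, and a discount factor $\gamma\in(0,1)$. A trajectory $(X_t)_{t\ge0}$ has return $G=\sum_{t\ge0}\gamma^tr(X_t)$, and the value function is $V(x)=\mathbb E_x[G]$. For a failure probability $\delta$, we write
$$\theta=1-\gamma,\qquad H=1/\theta,\qquad L=\log(S/\delta),\qquad d_x(y)=(I-\gamma P)^{-1}(x,y).$$
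The letters $c,C$ denote positive universal constants, which may change between occurrences.

### 2.1 Value estimation with a generative model

The data are $N$ independent draws from $P(\cdot|y)$ for each state $y$, with empirical transition matrix $\hat P$. The *certainty-equivalence* estimator is $\hat V=(I-\gamma\hat P)^{-1}r$. By the delta method, $\sqrt N(\hat V(x)-V(x))$ is asymptotically normal with variance
$$\mathsf v_x=\gamma^2\sum_y d_x(y)^2\,\mathrm{Var}_{y'\sim P(\cdot|y)}\big(V(y')\big).\tag{1}$$
We call $\mathsf v=\max_x\mathsf v_x$ the *value complexity* of the MRP. Khamaru et al. (2021) show that it also governs the local minimax risk. Thus $\mathsf v/\varepsilon^2$ is, up to logarithmic factors and for small $\varepsilon$, the cost of value estimation on a given instance.

### 2.2 Distributional estimation and DCFP

Let $\eta^Q(x)$ be the law of $G$ from state $x$ under a transition matrix $Q$. Errors are measured in the Wasserstein distance $w_1$, the $L^1$ distance between cumulative distribution functions (CDFs). Equivalently, $w_1$ is the largest difference in expectation over 1-Lipschitz functions.

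Categorical dynamic programming alternates a distributional Bellman update with a mean-preserving projection onto $m$ equally spaced points of $[0,H]$. Model-based DCFP computes the fixed point $\hat\eta_m$ of this iteration for $\hat P$. The mean of $\hat\eta_m$ is $\hat V$. We need one published fact about it.

**Proposition 2.1** (Rowland et al., 2018; see Rowland et al., 2024, Proposition 2.2 and Lemma 5.2). *For every $\hat P$, $x$ and $m\ge2$, we have $w_1(\hat\eta_m(x),\eta^{\hat P}(x))\le H^{3/2}/\sqrt{m-1}$.*

## 3 Comparing distribution estimation with value estimation

Fix $S,\gamma,\varepsilon,\delta$ and a class $\mathcal M$ of MRPs. Let $N_\eta(\mathcal M)$ be the least $N$ for which some, possibly randomised, estimator $\hat\eta$ satisfies
$$\mathbb P\Big(\max_x w_1\big(\hat\eta(x),\eta^P(x)\big)\le\varepsilon\Big)\ge1-\delta$$
on every member of $\mathcal M$. Define $N_V(\mathcal M)$ likewise for estimating $V$ in supremum norm. We omit $\mathcal M$ when it is the class of all MRPs. Taking means shows that $N_V\le N_\eta$.

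Rowland et al. (2024) prove that $N_\eta\le 2^{11}H^3\varepsilon^{-2}\log^{4/3}(4S/\delta)$ for $\varepsilon<\sqrt H$. Later work obtains this rate, up to logarithmic factors, for model-free algorithms (Peng et al., 2024; Kaya and Hashemi, 2026) and for all $\varepsilon\le H$ (Bringas Miranda et al., 2026).

These results leave two questions open. First, does an easy value function imply an easy return distribution? To make this precise, let $\mathcal M_\nu$ be the class of MRPs with $\mathsf v\le\nu$, and ask whether $N_\eta(\mathcal M_\nu)=\widetilde O(\nu/\varepsilon^2)$. Second, does the worst-case comparison hide a constant or logarithmic price? Sections 4 and 5 show that the answer to both is no.

## 4 An instance-wise separation

**Theorem 4.1.** *Let $\gamma\ge1/2$, $S\ge8$, $\delta\le1/20$ and $\nu>0$, and set $\rho^2=\min\{H^2,\ \nu H,\ \nu\sqrt S\}$. For all $\varepsilon\le c\rho$,*
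$$c\,\frac{H\rho^2L}{\varepsilon^2}\ \le\ N_\eta(\mathcal M_\nu)\ \le\ C\,\frac{H\rho^2L}{\varepsilon^2}\log^2\frac H\varepsilon .$$

The value functions of the hard instances are also easy at finite sample sizes, for an estimator that knows nothing about the construction.

**Proposition 4.2.** *On the MRPs used for this lower bound, $\|\hat V-V\|_\infty\le\varepsilon$ with probability at least $1-\delta$ whenever $N\ge CL(\nu/\varepsilon^2+H\sqrt\nu/\varepsilon)$.*

For $\nu\le H^2/\min\{H,\sqrt S\}$ and $\varepsilon\le c\sqrt\nu/H$, the two costs therefore differ by a factor of order
$$H\min\{H,\sqrt S\}.$$
Eight states suffice for a gap of order $H$. With $S\ge H^2$ and $\nu=H$, the costs are of order $HL/\varepsilon^2$ and $H^3L/\varepsilon^2$. On these MRPs, the means of the DCFP output are accurate long before any estimate of the distributions can be. The proofs are in Appendix B.

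### 4.1 The construction

Fix an integer $J\ge1$ and an amplitude $\alpha\in(0,1]$.

**A replicated random walk.** There are levels $j=-J,\dots,J$, and the reward at level $j$ is $\frac12+\frac{\alpha j}{2J}$. Each of the levels $\pm J$ is a single absorbing state. Every other level consists of $J^3$ copies. From any such copy, the chain moves one level up or down with equal probability and lands on a uniformly chosen state of the new level.

**Waiting states.** All remaining states have reward $\frac12$. Waiting state $i$ moves to a uniform copy of level 0 with probability $p_i$, and otherwise stays where it is.

The reward process is a martingale, so $V=Hr$ for every choice of the $p_i$. The waiting states thus contribute nothing to (1). The walk contributes little, because its steps are small and sampling errors at different copies average out.

The walk does, however, spread the return over a range of order $\alpha H$, and the waiting time determines how much this spread is discounted. Estimating the spread amounts to estimating
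$$g(p_i)=\frac1{\theta+\gamma p_i}.$$
This is the value of a state with reward 1 that exits with probability $p_i$ to an absorbing state with reward 0. That two-state chain is the hard instance of Azar et al. (2013). Its largest value complexity is
$$\kappa=\max_{p\in[0,1]}\frac{\gamma^2p(1-p)}{(\theta+\gamma p)^4},\qquad\text{which satisfies}\qquad\frac{27}{256}\gamma^2H^3\le\kappa\le\frac{27}{256}H^3.\tag{2}$$
We use the following sharp form of their lower bound, both here and in Section 5.

**Lemma 4.3.** *Let $\gamma\ge1/2$, $\delta\le1/2$, $\varepsilon\le cH$ and $\ell=\log(n/(4\delta))\ge2$. A randomised procedure observes $N$ independent Bernoulli$(p_i)$ variables for each $i\le n$. If, for all $p_1,\dots,p_n$, it estimates all the $g(p_i)$ to within $\varepsilon$ with probability at least $1-\delta$, then*
$$N\ge\Big(1-\frac{C\varepsilon}H\Big)\frac{2\kappa}{\varepsilon^2}\big(\ell-\sqrt{2\ell}\big).$$

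### 4.2 Why the gap cannot be larger

**Lemma 4.4.** *In every MRP, $\mathrm{Var}_x(G)\le\mathsf v\min\{H,\sqrt S\}$ for all $x$.*

Returns in $\mathcal M_\nu$ therefore have variance at most $\rho^2$. The data can be arranged into about $N/H$ independent rollouts from each state, and about $\rho^2/\varepsilon^2$ rollouts suffice to estimate such a law. This gives the upper bound in Theorem 4.1.

## 5 Exact worst-case sample complexity

Theorem 4.1 shows that return distributions have sources of difficulty that the value function does not detect. One might expect to combine these with a hard value function and obtain a strictly harder problem. Our second main result rules this out.

**Theorem 5.1.** *Let $\gamma\ge1/2$, $S\ge2$ and $\delta\le1/2$, and suppose that $\omega=L^{-1/2}+\varepsilon/H\le c$. Then*
$$(1-C\omega)\frac{2\kappa L}{\varepsilon^2}\ \le\ N_V\ \le\ N_\eta\ \le\ (1+C\omega)\frac{2\kappa L}{\varepsilon^2},$$
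*and model-based DCFP with sufficiently many categories attains the upper bound.*

Hence $N_\eta/N_V\to1$ whenever $S/\delta\to\infty$ and $\varepsilon/H\to0$, with no other relation among the parameters. If also $\gamma\to1$, then
$$N_\eta=\Big(\frac{27}{128}+o(1)\Big)\frac{\log(S/\delta)}{(1-\gamma)^3\varepsilon^2}.$$
The lower bound comes from Lemma 4.3. The upper bound comes from the following guarantee, which has no burn-in condition.

**Theorem 5.2.** *For every MRP and all $N\ge1$, $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_xw_1\big(\hat\eta_m(x),\eta^P(x)\big)\le\sqrt{\frac{2\kappa L}N}+14\sqrt{\frac{H^3}N}+\frac{16H^2L}N+\frac{H^{3/2}}{\sqrt{m-1}}.$$

### 5.1 Structure of the proof of Theorem 5.2

The full argument is in Appendix E. By Proposition 2.1, it suffices to study $\eta^{\hat P}$.

**Reduction to one test function.** We replace the absolute value in $w_1$ by a smooth approximation. To first order, deleting one sample then changes the error as it changes $\mathbb E_x[f(G)]$ in the empirical MRP. The 1-Lipschitz function $f$ depends on the data, but not on which sample is deleted.

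**Concentration.** Theorem 5.4 below bounds the sum of the squared changes by approximately $\kappa/N$, for every dataset. The entropy method then gives a tail bound with this variance.

**The expected error.** The Efron–Stein inequality bounds the variance of the estimated CDF. For the bias, we interpolate between sample sizes and use a cancellation in the resolvent of the Bellman operator. Neither bound depends on $S$.

### 5.2 The variance of Lipschitz statistics

**Definition 5.3.** Fix a transition matrix $Q$, a state $x$ and a Lipschitz function $f$. Let $\psi_y(y')$ be the derivative at $s=0$ of $\mathbb E_x[f(G)]$ when row $y$ of $Q$ is replaced by $(1-s)Q(\cdot|y)+s\delta_{y'}$. Set
$$\mathcal V_Q(x,f)=\sum_{y,y'}Q(y'|y)\,\psi_y(y')^2.$$

This is the asymptotic variance of the model-based estimate of $\mathbb E_x[f(G)]$. For the identity function it is $\mathsf v_x$. In Section 4, the function $f(z)=|z-H/2|$ is the source of the separation.

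**Theorem 5.4.** *For every $\gamma\in(0,1)$, every MRP, every state $x$ and every 1-Lipschitz $f$, we have $\mathcal V_Q(x,f)\le\kappa$.*

Equality holds for the two-state chain and the identity function. Section 4 shows that $\mathcal V_Q(x,f)$ cannot be compared with $\mathsf v$ directly. Instead, Appendix D divides the fluctuations of the martingale $\mathbb E_x[f(G)\mid X_0,\dots,X_t]$ among the states. A nonlinear $f$ can move fluctuation to frequently visited states, but it cannot increase a suitably weighted total. A coupling limits the share of any one state. These two constraints involve only rewards, values and occupancies, and together they imply the bound.

## 6 Conclusion

The equivalence between distribution and value estimation holds with the exact leading constant in the worst case. On individual environments it can fail by a factor $\widetilde\Theta(H\min\{H,\sqrt S\})$, and by no more. In particular, a sample size chosen from the observed accuracy of a value function can be far too small for risk estimates.

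We have assumed known deterministic rewards. We have not determined whether the factor $\log^2(H/\varepsilon)$ in Theorem 4.1 can be removed, or what the minimax constants are when $S/\delta$ stays bounded.

---

# Appendices

- Appendix A discusses related work.
- Appendix B proves the results of Section 4.
- Appendix C introduces operator notation and perturbation bounds.
- Appendix D proves Theorem 5.4.
- Appendix E proves Theorems 5.2 and 5.1.

## A Related work

**Sample complexity of distributional RL.** Zhang et al. (2023) introduced the model-based estimator $\eta^{\hat P}$ and proved an $\widetilde O(H^4/\varepsilon^2)$ bound and a functional central limit theorem. Rowland et al. (2024), the closest work to ours, obtained the near-minimax rate and asked whether their restriction on $\varepsilon$ could be lifted. Bringas Miranda et al. (2026) lift it, up to logarithmic factors, for a moment-based estimator. Theorem 5.2 lifts it for DCFP with the optimal constant. Peng et al. (2024) and Kaya and Hashemi (2026) treat temporal-difference learning. Jin et al. (2025) give a local asymptotic lower bound under linear function approximation. We know of no published determination of the instance-wise gap or of the minimax constant in $w_1$.

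**Sample complexity of value estimation.** The two-state chain and the total-variance argument are due to Azar et al. (2013), building on Sobel (1982). Li et al. (2020) cover the full range of accuracies, and Zurek and Chen (2026) settle the control problem up to absolute constants. Instance-dependent bounds are developed by Pananjady and Wainwright (2021) and Khamaru et al. (2021). Cheikhi and Russo (2023) observe that certainty equivalence gains over Monte Carlo when trajectories spread over many states. Our replicated walk uses this effect.

**Techniques.** The quantity $\sigma$ in Appendix C is the unprojected form of the local squared-Cramér variation of Rowland et al. (2024). The concentration tools are from Boucheron et al. (2013). The rollout estimator combines a standard bound on empirical Wasserstein distances (Bobkov and Ledoux, 2019) with median selection in a metric space (Hsu and Sabato, 2016).

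## B Proofs of results in Section 4

The substitution $p=\theta(1-t)/(\theta+\gamma t)$ in (2) gives
$$\kappa=\gamma^2H^3k_\gamma,\qquad k_\gamma=\max_{t\in[0,1]}(\theta+\gamma t)^2\,t(1-t).\tag{3}$$
Taking $t=3/4$ shows that
$$k_\gamma\ge\frac{27}{256}\Big(1+\frac\theta3\Big)^2\ge\frac{27+18\theta}{256}.\tag{4}$$
With $a=\theta+\gamma t$, we also have $\gamma^2a^2t(1-t)=a^2(a-\theta)(1-a)\le a^3(1-a)\le27/256$. This proves the bounds in (2).

The logarithmic derivative of the function in (3) lies between $\frac1t-\frac1{1-t}$ and $\frac3t-\frac1{1-t}$. Its maximiser is therefore in $[\frac12,\frac34]$, and the maximiser $p_*$ in (2) is in $[\theta/4,\theta]$.

### B.1 Proof of Lemma 4.3

Let $\varsigma=p_*(1-p_*)\ge\theta/8$. Define $p_u$ by $\operatorname{logit}p_u=\operatorname{logit}p_*+u$. Then
$$\Big|\frac{d}{du}g(p_u)\Big|=\frac{\gamma p_u(1-p_u)}{(\theta+\gamma p_u)^2}.$$
This equals $\sqrt{\varsigma\kappa}$ at $u=0$, and its logarithmic derivative has absolute value at most 3. For $u>0$ it follows that
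$$g(p_{-u})-g(p_u)\ge2ue^{-3u}\sqrt{\varsigma\kappa}.$$
Since $\varsigma\kappa\ge cH^2$, we can make this exceed $2\varepsilon$ with some $u\le(1+C\varepsilon/H)\,\varepsilon/\sqrt{\varsigma\kappa}\le C\varepsilon/H$.

Let $\mathbb P_\pm$ and $\mathbb P_*$ be the laws of $N$ observations under $p_{\pm u}$ and $p_*$. Let $W$ be the sum of the observations minus $Np_*$. Then
$$\frac{d\mathbb P_\pm}{d\mathbb P_*}=\exp\big(\pm uW-N\Lambda(\pm u)\big),$$
where $\Lambda$ is the cumulant generating function of a centred Bernoulli$(p_*)$ variable. Since $\Lambda''(s)=p_s(1-p_s)\le e^{|s|}\varsigma$, we have $\Lambda(\pm u)\le e^u\varsigma u^2/2$. Put $z=N\varsigma u^2$. By Jensen's inequality, the Bayes error for testing $\mathbb P_+$ against $\mathbb P_-$ is
$$\beta=\frac12\mathbb E_*\Big[\min_\pm\frac{d\mathbb P_\pm}{d\mathbb P_*}\Big]\ge\frac12\exp\big(-\sqrt z-e^uz/2\big).$$

Now draw the $p_i$ independently and uniformly from $\{p_{-u},p_u\}$. An $\varepsilon$-accurate output identifies all of them. The posterior is a product, so this has probability at most $(1-\beta)^n$. Hence $n\beta\le-\log(1-\delta)\le2\delta$, which gives $e^uz/2+\sqrt z\ge\ell$. Whether or not $z\le2\ell$, we conclude that $z\ge2e^{-u}(\ell-\sqrt{2\ell})$. Substituting into $N=z/(\varsigma u^2)$ proves the lemma. ∎

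### B.2 The lower bound in Theorem 4.1

Let $J$ be the largest integer with $J^2\le\min\{H/2,\sqrt{S/8}\}$. Then $J\ge1$ and $J^2\ge\min\{H,\sqrt S\}/12$. The walk uses $(2J-1)J^3+2\le S/2$ states, leaving $n\ge S/2$ waiting states. Set
$$\alpha^2=\min\Big\{1,\frac{4\nu J^2}{5H^2}\Big\},\qquad A=\frac{\alpha H}{2J}.$$
Then $5A^2\le\nu$ and $\alpha^2H^2\ge\rho^2/15$.

**Value complexity.** Since $Pr=r$, we have $V=Hr$. The one-step variance of $V$ is $A^2$ at the non-absorbing walk states, which we call *interior*, and is zero elsewhere. A simple random walk absorbed at $\pm J$ visits each interior level at most $J$ times in expectation. Each arrival is at a uniform copy, so $d_x(y)\le\mathbf 1\{x=y\}+J^{-2}$ for interior $y$. Therefore
$$\sum_{y\text{ interior}}d_x(y)^2\le1+2J^{-2}+2J^4\cdot J^{-4}\le5.\tag{5}$$
Thus $\mathsf v\le5A^2\le\nu$ for all $p_1,\dots,p_n$.

**Spread of the return.** Start at level 0. Let $Y_t$ be the level at time $t$ and $T$ the absorption time. The return $G_0$ satisfies
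$$G_0-H/2=A\sum_{t\ge1}\gamma^t(Y_t-Y_{t-1}).$$
Since $|Y_T|=J$ and martingale increments are orthogonal,
$$\mu:=\mathbb E|G_0-H/2|\ \ge\ \frac1J\mathbb E\big[(G_0-H/2)Y_T\big]=\frac AJ\sum_{t\ge1}\gamma^t\,\mathbb P(T\ge t).$$
For $t\le J^2$ we have $\gamma^t\ge1-t/H\ge\frac12$. Chebyshev's inequality for $Y_{t-1}$ gives $\mathbb P(T\ge t)\ge1-(t-1)/J^2$. Summing over $t\le J^2$ yields $\mu\ge AJ/4=\alpha H/8$.

**Reduction.** From waiting state $i$, $G-H/2$ has the law of $\gamma^\tau(G_0-H/2)$, where $\tau\ge1$ is an independent geometric time with parameter $p_i$. Hence
$$\mathbb E_i|G-H/2|=\mu\,\mathbb E[\gamma^\tau]=\mu\big(1-\theta g(p_i)\big).$$
The function $|z-H/2|$ is 1-Lipschitz, and $\mu$ does not depend on the $p_i$. An $\varepsilon$-accurate estimate in $w_1$ therefore determines every $g(p_i)$ to within $\varepsilon H/\mu\le8\varepsilon/\alpha$.

The whole dataset can be simulated from the exit indicators at the waiting states, so Lemma 4.3 applies with accuracy $8\varepsilon/\alpha$. Our assumptions give $\ell\ge\max\{\log20,L/2\}$, so $\ell-\sqrt{2\ell}\ge cL$. For $\varepsilon\le c\rho$ we obtain $N\ge c\alpha^2H^3L/\varepsilon^2\ge cH\rho^2L/\varepsilon^2$. ∎

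### B.3 Proof of Proposition 4.2

Let $e=\gamma(\hat P-P)V$ and $h=(I-\gamma P)^{-1}e$. The resolvent identity gives
$$\hat V-V=h+\gamma(I-\gamma\hat P)^{-1}(\hat P-P)h.$$
The entries of $e$ are independent and vanish outside the interior. At an interior state, $e(y)$ is $\gamma A$ times an average of $N$ random signs. Hoeffding's inequality and (5) show that, with probability at least $1-\delta/2$, all these averages are at most $C\sqrt{L/N}$ in absolute value and $\|h\|_\infty\le CA\sqrt{L/N}$.

Write $h=e+\gamma Ph$, and let $y$ be interior.

- The samples at $y$ are independent of the entries of $e$ on the adjacent levels. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|(\hat P-P)e(y)|\le C\|e\|_\infty\sqrt{L/N}$ for all such $y$.
- On the walk, $Ph$ depends only on the level. So $|(\hat P-P)Ph(y)|$ is at most $\|h\|_\infty$ times the absolute value of the average of the signs at $y$.

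The walk states are closed under $\hat P$, and $\hat P=P$ at the absorbing states. On the walk we therefore have $|\hat V-V|\le C(A\sqrt{L/N}+HAL/N)$. At a waiting state, $\hat V-H/2=\gamma\hat P(\hat V-H/2)$, so the error is at most the largest error on level 0. Finally, $A\le\sqrt\nu$. ∎

### B.4 Proof of Lemma 4.4

Let $s(y)=\gamma^2\mathrm{Var}_{y'\sim P(\cdot|y)}(V(y'))$. Since $d_y(y)\ge1$, we have $s(y)\le\mathsf v$. The law of total variance gives
$$\mathrm{Var}_x(G)=\sum_{t\ge0}\gamma^{2t}\mathbb E_x[s(X_t)]\le\sum_yd_x(y)s(y).$$
The right-hand side is at most $H\mathsf v$. By the Cauchy–Schwarz inequality, it is also at most $(\mathsf v_x\sum_ys(y))^{1/2}\le\sqrt S\,\mathsf v$. ∎

### B.5 The upper bound in Theorem 4.1

Fix $x$, and let $F$ be the CDF of $\eta^P(x)$, whose variance is at most $\rho^2$. With the weight $w(z)=\rho+|z-V(x)|$, we have
$$\int_0^H wF(1-F)\le\rho\,\mathbb E_x|G-V(x)|+\tfrac12\mathrm{Var}_x(G)\le\tfrac32\rho^2,\qquad\int_0^H\frac1w\le2\log(1+H/\rho).$$
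By the Cauchy–Schwarz inequality, the empirical law of $n$ independent returns has expected $w_1$ error at most
$$n^{-1/2}\int_0^H\sqrt{F(1-F)}\le\rho\sqrt{3\log(1+H/\rho)/n}.$$
This is at most $\varepsilon/24$ for some $n\le C\rho^2\varepsilon^{-2}\log(H/\varepsilon)$.

Let $T=\lceil H\log(6H/\varepsilon)\rceil$, $k=\lceil8L\rceil$ and $N=knT$. Simulate $kn$ trajectories of length $T$ from $x$. At its $t$-th step, trajectory $j$ uses sample number $(j-1)T+t$ of its current state. These trajectories are independent and have the correct law. Truncation changes each return by at most $\varepsilon/6$.

Split the trajectories into $k$ groups of $n$. By Markov's inequality, the empirical law of each group is within $\varepsilon/3$ of $\eta^P(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half the groups have this property, except with probability $e^{-k/8}\le\delta/S$. On that event, some group's law is within $2\varepsilon/3$ of more than half of the $k$ laws, and any such law is within $\varepsilon$ of $\eta^P(x)$. Output one, and take a union bound over $x$. ∎

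## C Operator notation and perturbation results

In Appendices C, D and E.1–E.2, **returns are multiplied by $\theta$**, so that they lie in $[0,1]$. This multiplies $w_1$ by $\theta$, and Theorem 5.4 becomes the claim $\mathcal V_Q(x,f)\le\theta^2\kappa=\gamma^2Hk_\gamma$. The symbol $\|\cdot\|$ denotes the norm of $L^2[0,1]$ or the associated operator norm. Elements of $L^2[0,1]$ are extended by zero.

Fix a transition matrix $Q$, and let $F^Q(y)$ be the CDF of $\eta^Q(y)$. On differences of CDFs, the Bellman map $z\mapsto\theta r(y)+\gamma z$ acts through
$$(B_yg)(z)=g\big((z-\theta r(y))/\gamma\big),\qquad\|B_yg\|=\sqrt\gamma\,\|g\|.$$
Define $(T_Qg)(y)=B_y\sum_{y'}Q(y'|y)g(y')$ on $L^2[0,1]^{\mathcal X}$. The resolvent $(I-T_Q)^{-1}$ has blocks
$$R_{xy}=\sum_{t\ge0}\mathbb E_x\big[\mathbf 1\{X_t=y\}B_{X_0}\cdots B_{X_{t-1}}\big].\tag{6}$$
Thus $\|R_{xy}\|\le D_x(y):=(I-\sqrt\gamma Q)^{-1}(x,y)$, and $\sum_yD_x(y)\le2H$. Set
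$$\xi_{yy'}=B_y\Big(F^Q(y')-\sum_{y''}Q(y''|y)F^Q(y'')\Big),\qquad\sigma(y)=\sum_{y'}Q(y'|y)\|\xi_{yy'}\|^2,$$
$$K_{yy'}=B_y\Big(R_{y'y}-\sum_{y''}Q(y''|y)R_{y''y}\Big).$$
Note that $\|\xi_{yy'}\|\le1$ and $\|K_{yy'}\|\le4H$.

**Lemma C.1.** *For every $x$, $\sum_yD_x(y)\sigma(y)\le1/2$.*

*Proof.* Let $\Sigma(y)=\int F^Q(y)(1-F^Q(y))\in[0,\frac14]$. The distributional Bellman equation gives $\Sigma=\sigma+\gamma Q\Sigma$. Hence $\sigma=(I-\sqrt\gamma Q)\Sigma+\sqrt\gamma(1-\sqrt\gamma)Q\Sigma$. After applying $(I-\sqrt\gamma Q)^{-1}$, each of the two terms is at most $\frac14$. ∎

**Lemma C.2.** *Let the transition matrix $Q'$ be obtained by replacing row $y$ of $Q$ with $(1-s)Q(\cdot|y)+s\delta_{y'}$, where $|s|\le1/(8H)$. Then*
$$F^{Q'}(x)-F^Q(x)=R_{xy}g_{yy'},\qquad\text{where}\quad g_{yy'}=s\xi_{yy'}+sK_{yy'}g_{yy'}\quad\text{and}\quad\|g_{yy'}\|\le2|s|\|\xi_{yy'}\|.$$
*Moreover, $D_x(y)\le\frac54D'_x(y)$, where $D'$ is defined from $Q'$.*

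*Proof.* Let $\Delta=F^{Q'}-F^Q$. Subtracting the two Bellman equations shows that $(I-T_Q)\Delta$ vanishes away from $y$. At $y$ it equals
$$g_{yy'}:=s\xi_{yy'}+sB_y\Big(\Delta(y')-\sum_{y''}Q(y''|y)\Delta(y'')\Big).$$
Hence $\Delta(x)=R_{xy}g_{yy'}$ for all $x$. Substituting this back gives the equation for $g_{yy'}$, and the norm bound follows from $\|sK_{yy'}\|\le\frac12$. Finally, the identity $D-D'=\sqrt\gamma D'(Q-Q')D$ gives $|D_x(y)-D'_x(y)|\le2H|s|D'_x(y)$. ∎

The next lemma saves a factor of order $\sqrt H$ over the triangle inequality.

**Lemma C.3.** *For any $g_{y'}\in L^2[0,1]$,*
$$\Big\|\sum_{y'}Q(y'|y)R_{xy}K_{yy'}g_{y'}\Big\|\le2\sqrt H\,D_x(y)\Big(\sum_{y'}Q(y'|y)\|g_{y'}\|^2\Big)^{1/2}.$$

*Proof.* Let $\tau\ge0$ be the hitting time of $y$. Write $R=R_{yy}$ and $\Gamma_x=\mathbb E_x[\mathbf 1\{\tau<\infty\}B_{X_0}\cdots B_{X_{\tau-1}}]$. The strong Markov property gives $R_{xy}=\Gamma_xR$ and $\|\Gamma_x\|\le\mathbb E_x[\gamma^{\tau/2}]=D_x(y)/D_y(y)$.

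Put $U_{y'}=B_y\Gamma_{y'}$ and $U=\sum_{y'}Q(y'|y)U_{y'}$. Then $\|U_{y'}\|<1$, $R=(I-U)^{-1}$ and $K_{yy'}=(U_{y'}-U)R$. For a unit vector $h$, the identity $U^*R^*=R^*-I$ gives
$$\sum_{y'}Q(y'|y)\|(U_{y'}-U)^*R^*h\|^2\le\|R^*h\|^2-\|R^*h-h\|^2\le2\|R\|\le4H.$$
By duality and the Cauchy–Schwarz inequality,
$$\Big\|\sum_{y'}Q(y'|y)R(U_{y'}-U)Rg_{y'}\Big\|\le2\sqrt H\,D_y(y)\Big(\sum_{y'}Q(y'|y)\|g_{y'}\|^2\Big)^{1/2}.$$
Applying $\Gamma_x$ completes the proof. ∎

## D Proof of Theorem 5.4

Fix $Q$, $x$ and $f$. Write $r_y$ for the reward and $V_y\in[0,1]$ for the rescaled value under $Q$, and let $d_x$ also refer to $Q$. Put $\bar V_y=\sum_{y'}Q(y'|y)V_{y'}$, $v=\bar V_x$ and $q(t)=t(1-t)$. Define two probability vectors by
$$b_y=\theta\sum_{t\ge0}\gamma^t\mathbb P_x(X_{t+1}=y),\qquad a_y=\theta d_x(y)=\theta\mathbf 1\{y=x\}+\gamma b_y.$$
Then $v=\sum_yb_yr_y$. Since $V_y=\theta r_y+\gamma\bar V_y$, we have
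$$q(V_y)=\theta e_y+\gamma q(\bar V_y),\qquad\text{where}\quad e_y=q(r_y)+\gamma(r_y-\bar V_y)^2=q(r_y)+\frac{(r_y-V_y)^2}\gamma.\tag{7}$$

### D.1 Dividing the fluctuations among states

Let $\mathcal F_t$ be the $\sigma$-field generated by $X_0,\dots,X_t$. Set $M_t=\mathbb E_x[f(G)\mid\mathcal F_t]$ and
$$u_y=\sum_{t\ge0}\gamma^{-t-2}\,\mathbb E_x\big[\mathbf 1\{X_t=y\}(M_{t+1}-M_t)^2\big].$$
Integration by parts and Lemma C.2 give
$$\psi_y(y')=\langle-f',R_{xy}\xi_{yy'}\rangle.\tag{8}$$
By (6), this equals $\sum_t\mathbb E_x[\mathbf 1\{X_t=y\}\Delta_t(y')]$, where $\Delta_t(y')$ is the value taken by $M_{t+1}-M_t$ when $X_{t+1}=y'$. The Cauchy–Schwarz inequality yields
$$\psi_y(y')^2\le d_x(y)\sum_t\gamma^{-t}\mathbb E_x\big[\mathbf 1\{X_t=y\}\Delta_t(y')^2\big].$$
Averaging over $y'$ and summing over $y$ gives $\mathcal V_Q(x,f)\le\gamma^2H\sum_ya_yu_y$. It therefore suffices to prove that
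$$\sum_ya_yu_y\le k_\gamma.\tag{9}$$
Set $z_y=u_y+b_ye_y\ge0$.

**Lemma D.1.** $\sum_yz_y\le q(v)$.

*Proof.* The weights $\gamma^{-t-2}$ increase with $t$. So $\sum_yu_y$ is a non-negative combination of the tail sums
$$\sum_{t\ge s}\mathbb E_x(M_{t+1}-M_t)^2=\mathbb E_x\mathrm{Var}(f(G)\mid\mathcal F_s)\le\mathbb E_x\mathrm{Var}(G\mid\mathcal F_s).$$
It is therefore largest when $f$ is the identity. In that case $M_{t+1}-M_t=\gamma^{t+1}(V_{X_{t+1}}-\bar V_{X_t})$, and
$$\sum_yu_y=\sum_t\gamma^t\,\mathbb E_x\big[q(\bar V_{X_t})-q(V_{X_{t+1}})\big].$$
By (7), this telescopes to $q(v)-\sum_yb_ye_y$. ∎

**Lemma D.2.** *For $y\ne x$, we have $z_y\le\min\{v(1-V_y),\,(1-v)V_y\}$.*

*Proof.* Let $Y,Y'$ be independent draws from $Q(\cdot|y)$. Given $\mathcal F_t$, the variable $f(G)$ is a $\gamma^{t+1}$-Lipschitz function of the return from $X_{t+1}$. Hence
$$u_y\le d_x(y)\cdot\tfrac12\mathbb E\big[w_1(\eta^Q(Y),\eta^Q(Y'))^2\big].$$

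Run the chain from $Y$ until it hits $y$, at time $\tau\in[0,\infty]$. Its return has the form $\pi_1+\pi_2G_y$. Here $\pi_1=\theta\sum_{t<\tau}\gamma^tr(X_t)$, $\pi_2=\gamma^\tau$, and $G_y\sim\eta^Q(y)$ is independent of this path. With $\pi_0=1-\pi_1-\pi_2$, the vector $\pi$ is a probability vector. Construct $\pi'$ independently from $Y'$, and couple the two returns by using the same $G_y$. By Jensen's inequality,
$$\mathbb E\big[w_1(\eta^Q(Y),\eta^Q(Y'))^2\big]\le\mathbb E[\Theta(\pi,\pi')],\qquad\Theta(\pi,\pi')=\big(\mathbb E_{G_y}|\pi_1-\pi_1'+(\pi_2-\pi_2')G_y|\big)^2.$$

The function $\Theta$ is convex in each argument. At the vertices $i,j$ of the simplex it equals $(o_i-o_j)^2$, where $(o_0,o_1,o_2)=(0,1,V_y)$. Thus $\Theta(\pi,\pi')\le\sum_{i,j}\pi_i\pi'_j(o_i-o_j)^2$. It follows that $\frac12\mathbb E[\Theta]$ is at most the variance of a variable that equals $o_i$ with probability $\mathbb E[\pi_i]$. This variable has mean $\bar V_y$ and variance $q(\bar V_y)-p\,q(V_y)$, where $p=\mathbb E[\pi_2]$.

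Let $h=\mathbb E_x[\gamma^{\tau-1}]$, where $\tau\ge1$ is now the hitting time of $y$ from $x$. Then $d_x(y)=\gamma h/(1-\gamma p)$ and $b_y=\theta h/(1-\gamma p)$. By (7),
$$u_y\le\frac h{1-\gamma p}\big((1-\gamma p)q(V_y)-\theta e_y\big)=h\,q(V_y)-b_ye_y.$$
Finally, $hV_y\le v$ because $r\ge0$, and $h(1-V_y)\le1-v$ because $1-r\ge0$. ∎

### D.2 A scalar inequality

Define $\chi(r,w)=r(1-w)^2+(1-r)w^2=q(r)+(r-w)^2$.

**Lemma D.3.** *Let $(b_y)$ be a probability vector, let $r_y,w_y\in[0,1]$, and set $v=\sum_yb_yr_y$. Suppose that $0\le z_y\le\min\{v(1-w_y),(1-v)w_y\}$ and $\sum_yz_y\le q(v)$. Then*
$$\sum_y\big(b_yz_y-b_y^2\chi(r_y,w_y)\big)\le\frac{27}{256}.$$

*Proof.* We may assume $0<v<1$, since otherwise every $z_y$ vanishes. Let $\beta=3/8$ and $\varphi(s)=(s-\beta)_+^2/4$. We claim that each index $y$, which we suppress, satisfies
$$\mathcal E:=(b-\beta)z-b^2\chi(r,w)\le\frac{br}v\varphi(v)+\frac{b(1-r)}{1-v}\varphi(1-v).\tag{10}$$

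Assume $\mathcal E>0$, so that $b>\beta$. By the symmetry $(r,w,v)\mapsto(1-r,1-w,1-v)$, we may also assume that $\bar w:=1-w\le\frac12$. Averaging the two bounds on $z$ with weights $w$ and $\bar w$ gives $z\le w\bar w\le\frac14$. Since $b-\beta\le\frac23b^2$ and $\chi(r,w)\ge\bar w^2$, positivity of $\mathcal E$ forces $\bar w^2<\frac23w\bar w$. Hence $w>\frac35$.

With $h(s)=(1-\beta/s)z-s\bar w^2$, we can write
$$\mathcal E/b=r\,h(b)+(1-r)\big[(1-\beta/b)z-bw^2\big].$$
For $0<s\le v$,
$$h(s)\le(1-\beta/s)_+\,v\bar w-s\bar w^2\le\frac{v^2(s-\beta)_+^2}{4s^3}\le\frac{\varphi(v)}v,$$
because $(s-\beta)_+^2/s^3$ is non-decreasing on $(0,3\beta]\supset(0,1]$. If $b>v$, then $br\le v$ implies $b-v\le b(1-r)$, and so
$$h(b)-h(v)=\frac{b-v}b\Big(\frac{\beta z}v-b\bar w^2\Big)\le\frac{b-v}b\,\beta\bar w(1-\bar w)\le(1-r)\frac\beta4.$$
In either case,
$$\frac{\mathcal E}b\le r\frac{\varphi(v)}v+(1-r)\Big[\frac{11}{32}-\frac3{32b}-\frac{9b}{25}\Big].$$
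The bracket is at most $\frac{11}{32}-2\sqrt{27/800}<0$. This proves (10).

Summing (10) bounds the sum in the lemma by $\beta q(v)+\varphi(v)+\varphi(1-v)$. This expression is symmetric about $\frac12$, so take $v\ge\frac12$. Then
$$\beta q(v)+\varphi(v)=\frac{27}{256}-\frac18\Big(v-\frac34\Big)^2,\qquad\varphi(1-v)=\frac14\Big(\frac58-v\Big)_+^2\le\frac1{16}\Big(v-\frac34\Big)^2.$$
Adding these completes the proof. ∎

### D.3 Final steps

Apply Lemma D.3 with $w_y=V_y$ for $y\ne x$ and $w_x=v$. Its hypotheses hold by Lemmas D.1 and D.2.

For $y\ne x$, we have $a_y=\gamma b_y$, and $e_y\ge\chi(r_y,w_y)$ by (7). At $x$, we have $a_x\ge b_x$ and $e_x\ge\gamma\chi(r_x,v)$. Thus $a_yb_ye_y\ge\gamma b_y^2\chi(r_y,w_y)$ for every $y$, and
$$\sum_ya_yu_y=\sum_ya_y(z_y-b_ye_y)\le\theta z_x+\frac{27}{256}\gamma.\tag{11}$$

Replacing $r$ by $1-r$ and $f$ by $f(1-\cdot)$ if necessary, assume that $v\ge\frac12$. Write $\bar v=1-v$ and $a=a_x$. There are three cases.

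**Case 1: $z_x\le45/256$.** Then (11) is at most $(27+18\theta)/256$, and (9) follows from (4).

**Case 2: $z_x>45/256$ and $a\le\frac12$.** We have $b_xe_x\ge\gamma b_x\bar v^2=(a-\theta)\bar v^2$. Also $a_y\le1-a$ for $y\ne x$. By Lemma D.1,
$$\begin{aligned}\sum_ya_yu_y&\le a\big(z_x-(a-\theta)\bar v^2\big)+(1-a)\big(q(\bar v)-z_x\big)\\&\le(1-a)q(\bar v)-a(a-\theta)\bar v^2-\tfrac{45}{256}(1-2a).\end{aligned}$$
We claim that this is at most $(27+18\theta)/256$. For fixed $a$ and $\bar v$, both sides are affine in $\theta\in[0,a]$, so it suffices to check the endpoints.

At $\theta=a$, the expression is at most $(19+26a)/256\le(27+18a)/256$. At $\theta=0$, we use
$$(1-a)q(\bar v)-a^2\bar v^2\le\frac14-\frac a{4(1-q(a))}\le\frac14-\frac a4\Big(1+\frac a2\Big).$$
The expression is then at most $(19+26a-32a^2)/256<27/256$. Again (9) follows from (4).

**Case 3: $a>\frac12$.** Now $a$ is the largest of the $a_y$. Lemma D.1 gives
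$$\sum_ya_yu_y\le a\big(v\bar v-\gamma b_x\chi(r_x,v)\big).$$
Since $b_xr_x\le v$,
$$b_x\chi(r_x,v)=b_x\bar v^2+b_x(1-r_x)(v^2-\bar v^2)\ge b_x\bar v^2+(b_x-v)_+(v^2-\bar v^2).$$
Put $w=\theta+\gamma v=1-\gamma\bar v$ and $s=a-w=\gamma(b_x-v)$. Let $\lambda=\bar v^2$ if $s\le0$, and $\lambda=v^2$ otherwise. The last display says that $\gamma b_x\chi(r_x,v)\ge\gamma v\bar v^2+s\lambda$. As $s(v\bar v-\lambda)\le0$,
$$\sum_ya_yu_y\le(w+s)(wv\bar v-s\lambda)=w^2v\bar v+sw(v\bar v-\lambda)-s^2\lambda\le w^2v\bar v\le k_\gamma.$$

This proves (9) in all cases, and hence Theorem 5.4. ∎

## E Proofs of Theorems 5.2 and 5.1

If $N<16H$, the bound in Theorem 5.2 exceeds $H$ and holds trivially. Assume $N\ge16H$, fix $x$, and write
$$\zeta=\sqrt{H/N}\le\tfrac14,\qquad F=F^P(x),\qquad\hat F=F^{\hat P}(x).$$

### E.1 Bias

**Lemma E.1.** $\|\mathbb E\hat F-F\|\le10\zeta^2$.

*Proof.* Fix $n\ge N$ and $t\in(0,1)$. Let $\mathcal A$ be a random set containing each state independently with probability $t$. Draw $n+1$ samples at the states in $\mathcal A$ and $n$ samples elsewhere. Let $Q$ be the empirical matrix, to which the notation of Appendix C now refers.

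The function $\mu(t)=\mathbb E[F^Q(x)]$ is a polynomial in $t$. Its values at 0 and 1 are the expected estimates from $n$ and $n+1$ samples per state. Differentiating the law of $\mathcal A$, as in the Margulis–Russo formula, gives
$$t\mu'(t)=\mathbb E\sum_{y\in\mathcal A}\big(F^Q(x)-F^{Q^{-y}}(x)\big),$$
where $Q^{-y}$ omits one sample at $y$.

By exchangeability, we may choose the omitted sample uniformly. Given $Q$ and $\mathcal A$, its value $y'$ then has law $Q(\cdot|y)$. Apply Lemma C.2 with $s=-1/n$. The first-order term averages to zero, because $\sum_{y'}Q(y'|y)\xi_{yy'}=0$. Bounding the remaining term by Lemma C.3, and then using the Cauchy–Schwarz inequality and Lemma C.1, gives
$$t\|\mu'(t)\|\le\frac{4\sqrt H}{n^2}\,\mathbb E\sum_{y\in\mathcal A}D_x(y)\sqrt{\sigma(y)}\le\frac{4\sqrt H}{n^2}\Big(\frac12\mathbb E\sum_{y\in\mathcal A}D_x(y)\Big)^{1/2}.$$

The last part of Lemma C.2 shows that $\mathbb E[D_x(y)\mid y\in\mathcal A]\le\frac54\mathbb E[D_x(y)\mid y\notin\mathcal A]$. It follows that $\mathbb E[D_x(y)\mid y\in\mathcal A]\le\frac54\mathbb E[D_x(y)]$, and so $\mathbb E\sum_{y\in\mathcal A}D_x(y)\le\frac52tH$. Hence
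$$\|\mu'(t)\|\le\frac{4.5H}{n^2\sqrt t},\qquad\|\mu(1)-\mu(0)\|\le\frac{9H}{n^2}.$$
As $n\to\infty$, the expected estimate converges to $F$, by continuity of $Q\mapsto F^Q(x)$ and bounded convergence. Summing over $n\ge N$ bounds the bias by $9H/(N-1)\le10\zeta^2$. ∎

### E.2 Concentration

We use the following consequence of the entropy method.

**Lemma E.2.** *Let $Z$ be a bounded function of finitely many independent variables, and let $Z_i$ be a function of all but the $i$-th. Suppose that $|Z-Z_i|\le b$ and $\sum_i(Z-Z_i)^2\le v$ always. Then $\mathbb P(Z>\mathbb EZ+\sqrt{2vL}+bL/3)\le e^{-L}$.*

*Proof.* Theorem 6.6 of Boucheron et al. (2013) states that, with $\varphi(u)=e^u-u-1$,
$$\lambda\mathbb E[Ze^{\lambda Z}]-\mathbb E[e^{\lambda Z}]\log\mathbb E[e^{\lambda Z}]\le\sum_i\mathbb E\big[e^{\lambda Z}\varphi(-\lambda(Z-Z_i))\big].$$
For $|u|<3$ we have $\varphi(u)\le u^2/(2(1-|u|/3))$. So $\Psi(\lambda)=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$ satisfies $(\Psi(\lambda)/\lambda)'\le v/(2(1-\lambda b/3))$ on $(0,3/b)$. Integrating gives $\Psi(\lambda)\le\lambda^2v/(2(1-\lambda b/3))$, and Chernoff's bound gives the claim. ∎

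Define the smoothed error
$$Z=\int_0^1\sqrt{(\hat F-F)^2+\zeta^2},\qquad\text{so that}\qquad w_1\big(\eta^{\hat P}(x),\eta^P(x)\big)\le Z\le\zeta+\|\hat F-F\|.$$
Index the $NS$ samples by $i$. Let $\hat F_i$ and $Z_i$ be computed with sample $i$ deleted, keeping $\zeta$ fixed.

Suppose that sample $i$ is a transition from $y$ to $y'$. Lemma C.2 applies with $Q=\hat P$ and $s=-1/(N-1)$, for which $|s|\le2/N$. Together with Lemma C.1, it gives
$$\|\hat F_i-\hat F\|\le\beta_i:=2|s|D_x(y)\|\xi_{yy'}\|\le8\zeta^2,\qquad\sum_i\beta_i^2=4s^2N\sum_yD_x(y)^2\sigma(y)\le16\zeta^2.\tag{12}$$

**Expectation.** The Efron–Stein inequality, applied at each point of $[0,1]$, gives $\mathbb E\|\hat F-\mathbb E\hat F\|^2\le16\zeta^2$. By Lemma E.1,
$$\mathbb EZ\le5\zeta+10\zeta^2\le7.5\zeta.$$

**Increments.** Let $\phi=(\hat F-F)/\sqrt{(\hat F-F)^2+\zeta^2}$, so that $|\phi|\le1$. The function $u\mapsto\sqrt{u^2+\zeta^2}$ is 1-Lipschitz, with second derivative in $[0,1/\zeta]$. Thus $|Z_i-Z|\le8\zeta^2$. Taylor's theorem and Lemma C.2 also give
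$$\big|Z_i-Z-s\langle\phi,R_{xy}\xi_{yy'}\rangle\big|\le\frac{\beta_i^2}{2\zeta}+4H|s|\beta_i\le(4\zeta+8\zeta^2)\beta_i\le6\zeta\beta_i.$$

Take $f(z)=\int_z^1\phi$, which is 1-Lipschitz. Theorem 5.4 holds for every transition matrix and every such function, so it applies to the data-dependent pair $(\hat P,f)$. By (8),
$$\sum_i\langle\phi,R_{xy}\xi_{yy'}\rangle^2=N\,\mathcal V_{\hat P}(x,f)\le N\theta^2\kappa.$$
The triangle inequality, (12) and $\theta^2\kappa\le H$ now give, for every dataset,
$$\Big(\sum_i(Z_i-Z)^2\Big)^{1/2}\le\frac{\theta\sqrt{N\kappa}}{N-1}+24\zeta^2\le\theta\sqrt{\frac\kappa N}+25\zeta^2.$$

By Lemma E.2, with probability at least $1-\delta/S$,
$$Z\le\theta\sqrt{\frac{2\kappa L}N}+7.5\zeta+25\sqrt{2L}\,\zeta^2+\frac83L\zeta^2\le\theta\sqrt{\frac{2\kappa L}N}+14\zeta+16L\zeta^2.\tag{13}$$
The last step uses $\sqrt{2L}\le1+L/2$ and $\zeta\le\frac14$.

### E.3 Final steps

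*Proof of Theorem 5.2.* Take a union bound over $x$ in (13), multiply by $H$ to restore the original units, and add the error from Proposition 2.1. ∎

*Proof of Theorem 5.1.* Write $N_0=2\kappa L/\varepsilon^2$.

For the lower bound, take one absorbing state with reward 0 and $n=S-1$ states with reward 1. State $i$ moves to the absorbing state with probability $p_i$ and otherwise stays where it is, so its value is $g(p_i)$. Lemma 4.3 applies with $L-\log8\le\ell\le L$, and gives $N_V\ge(1-C\omega)N_0$.

For the upper bound, choose $m\ge1+H^3/(\omega\varepsilon)^2$. Since $\kappa\ge cH^3$, the bound in Theorem 5.2 is at most $\varepsilon(\sqrt{N_0/N}+C\omega)$ for all $N\ge N_0$. This is at most $\varepsilon$ when $N=\lceil N_0(1-C\omega)^{-2}\rceil$. As $1/N_0\le C\omega$, this sample size is at most $(1+C\omega)N_0$ after enlarging $C$. ∎

## References

- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
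- M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
- S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 2019.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- J. Bringas Miranda, A. Garivier and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.
- D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- K. Jin, Y. Peng, J. Yang and Z. Zhang. Accelerated distributional temporal difference learning with linear function approximation. arXiv:2511.12688, 2025.
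- E. C. Kaya and A. Hashemi. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.
- K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. *SIAM Journal on Mathematics of Data Science*, 2021.
- G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- A. Pananjady and M. J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. *IEEE Transactions on Information Theory*, 2021.
- Y. Peng, L. Zhang and Z. Zhang. Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces. arXiv:2403.05811, 2024.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
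- M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024. arXiv:2402.07598.
- M. J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 1982.
- L. Zhang, Y. Peng, J. Liang, W. Yang and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.
- M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
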